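# How many density queries does DBSCAN need? A cube-root law for finding all core-points

Claude

*Autonomous unpublished manuscript*

## Abstract

DBSCAN++ runs density queries at only $m$ of the $n$ data points, and so it identifies only the core-points among those $m$. We ask how large $m$ must be to identify *all* core-points of an arbitrary dataset in a metric space, when $\text{minPts}=k$ is kept exact and the bandwidth may be off by a factor $c$. Up to logarithmic factors, the answer is $n$ for $c<2$, then $n/k^{1/3}$ for $2\le c<3$, and $n/k$ for $c\ge3$. We also determine the cost when distances can be evaluated one at a time. For $2\le c<3$ it is $n^2/k^{2/3}+n\sqrt k$, which is not monotone in $k$. The algorithms extend to a $(2+\eta)$-approximation of every point's $k$-th nearest neighbor distance.

## 1 Introduction

DBSCAN (Ester et al., 1996) builds its clusters from *core-points*, the points with at least $k$ data points within distance $\varepsilon$. It finds them with one density query per point. DBSCAN++ (Jang and Jiang, 2019) queries only $m$ points, chosen uniformly or by greedy $K$-center. For samples from a regular density, its authors take $m\approx n/k$ and use the core-points among these $m$ to estimate a level-set.

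A density query also carries information about points that were not queried, through sampling and through the triangle inequality. We therefore ask how many queries determine the whole set of core-points, with no assumption on the data. We allow the usual relaxation: the output must contain every core-point at bandwidth $\varepsilon$, and only core-points at bandwidth $c\varepsilon$.

For $2\le k\le n/3$ we prove the following bounds on the randomized worst-case cost. A tilde hides powers of $\log n$.

| Factor | Density queries | Distance evaluations |
|---|---|---|
| $1\le c<2$ | $\Theta(n)$ | $\Theta(n^2)$ |
| $2\le c<3$ | $\tilde\Theta(n/k^{1/3})$ | $\tilde\Theta(n^2/k^{2/3}+n\sqrt k)$ |
| $c\ge 3$ | $\tilde\Theta(n/k)$ | $\tilde\Theta(n^2/k)$ |

The outer rows follow from standard arguments. The middle row is our contribution, and it has three consequences when $k$ grows polynomially with $n$.

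- The budget $\tilde O(n/k)$ of DBSCAN++ buys the factor 3 and nothing smaller.
- Sampling each point at rate about $k^{-1/3}$, together with a similar number of adaptive queries, buys the factor 2.
- For $2\le c<3$, every method that scans the whole dataset from selected points is polynomially suboptimal in distance evaluations. The optimal number is smallest at $k\approx n^{6/7}$, where it is $\tilde\Theta(n^{10/7})$.

The cube root arises as follows. A sample at rate $k^{-1/3}$ counts the relevant balls to within about $k^{2/3}$. A point that remains undecided has at most about $k^{2/3}$ points at distance between $\varepsilon$ and $2\varepsilon$. The triangle inequality forces such points to have an $\varepsilon$-net of size about $nk^{2/3}/k$, which equals the size of the sample.

## 2 Related Works

Gan and Tao (2015) introduced approximations that lie between two exact DBSCAN clusterings, and later (2017) relaxed the core-point test in the way used here. Their algorithms are for low-dimensional Euclidean space. Other fast variants use coordinates (Esfandiari et al., 2021; Xu and Pham, 2024) or assume that the inliers have low doubling dimension (Mo et al., 2024). SNG-DBSCAN (Jiang et al., 2020) samples pairs instead of points and is analyzed under distributional assumptions. Our two cost measures correspond to the access patterns of DBSCAN++ and SNG-DBSCAN. The first is the one-versus-all model of Voevodski et al. (2010), and the second is the model of Indyk (1999).

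The closest work concerns $k$-th nearest neighbor distances. Har-Peled and Kumar (2011) approximate them within a constant from a summary of size $n/k$. Ebbens et al. (2024) approximate all of them within a factor 5 in any metric, in time $\tilde O(n^2/k)$. In a graph with edge set $E$ they can be computed exactly in time $O(k(n\log n+|E|))$ (Har-Peled, 2016). The extreme case $k=n$ is that of eccentricities, where polylogarithmically many one-versus-all queries give the factor $2+\eta$ (Backurs et al., 2018) and even 2 (Choudhary and Gold, 2018). Our lower bounds show that this fails at $k=\lfloor n/3\rfloor$. For $k\le n/3$, we know of no earlier subquadratic algorithm with a factor below 3 in general metrics.

Several of our tools have precedents. Estimating a set's size through its difference from a known set is the method of control variates. Spanning trees of small symmetric differences were used by Björklund and Lingas (2001). Step 1 in the proof of Theorem 2 resembles the sparse–dense decomposition of Assadi et al. (2019). Step 2 uses the first-sampled-element argument familiar from Cohen (1997).

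## 3 Algorithm

Let $(X,d)$ be a metric space with $n$ points, and let $2\le k\le n$. Write $B(x,r)=\{y\in X:d(x,y)\le r\}$. The *core distance* of $x$ is $r(x)=\min\{r:|B(x,r)|\ge k\}$, and $\mathrm{Core}(\varepsilon)=\{x:r(x)\le\varepsilon\}$.

**Definition 1.** A set $C$ is a *$c$-approximate core set* if $\mathrm{Core}(\varepsilon)\subseteq C\subseteq\mathrm{Core}(c\varepsilon)$.

A *density query* at $x$ returns the distances from $x$ to all points. A *distance evaluation* returns one distance.

We let each point have its own bandwidth $\varepsilon_x>0$, which will be needed in Section 4.7. Put
$$N(x)=B(x,\varepsilon_x),\qquad M(x)=B(x,2\varepsilon_x),\qquad \partial(x)=M(x)\setminus N(x).$$
Accepting $x$ is *valid* if $|M(x)|\ge k$, and rejecting $x$ is *valid* if $|N(x)|<k$. The task is to decide every point validly. When all $\varepsilon_x=\varepsilon$, the accepted points form a 2-approximate core set.

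Fix a total order $\preceq$ on $X$ along which $\varepsilon_x$ is nondecreasing. Call $s$ and $x$ *adjacent* if $d(s,x)\le\max(\varepsilon_s,\varepsilon_x)$. Every point is adjacent to itself.

**Definition 2.** A point $x$ is *$b$-tight* if $|N(x)|\ge k-b$ and $|M(x)|\le k+b$. In that case $|\partial(x)|\le2b$.

### 3.1 Deciding from estimates

Let $0<b\le k$. Suppose $\nu$ and $\mu$ are within $b/4$ of $\min(|N(x)|,2k)$ and $\min(|M(x)|,2k)$, respectively.

> **Rule($b$).** If $\nu<k-b/4$, reject $x$. Otherwise, if $\mu\ge k+b/4$, accept $x$. Otherwise leave $x$ undecided.

Both decisions are valid, and a point left undecided is $(b/2)$-tight.

### 3.2 Greedy nets

Given a set $A$, go through it in increasing order and select each point that is not adjacent to a point already selected. This gives the *lower net* $Z^-$. Every $x\in A$ is adjacent to some $x^-\in Z^-$ with $x^-\preceq x$. Decreasing order gives the *upper net* $Z^+$, and for each $x$ an adjacent $x^+\in Z^+$ with $x\preceq x^+$. Building a net requires density queries only at the selected points.

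Throughout, $h=k^{1/3}$ and $A$ is the set of undecided points. In the upper bounds we assume $k\ge8$, since otherwise we can afford to query every point. For failure probability $\delta$, let $L$ be a large constant times $\log(n/\delta)$. To *sample at rate $p$* is to keep each point independently with probability $\min(p,1)$, using fresh randomness.

> **Algorithm 1.**
>
> 1. Query a sample of $X$ at rate $24L/h$. Estimate $|N(x)|$ and $|M(x)|$ for all $x$, and apply Rule($2h^2$). Set $b=h^2$.
> 2. While $b>h$:
>    - Build the lower net of $A$, and query a sample of $X$ at rate $384L/b$.
>    - For $x\in A$, estimate $|M(x)\setminus N(x^-)|$ by $t_1$ and $|\partial(x)|$ by $t_2$.
>    - Apply Rule($b$) with $\mu=|N(x^-)|+t_1$ and $\nu=\mu-t_2$. Halve $b$.
> 3. Build both nets of $A$ and let $Z=Z^-\cup Z^+$. Let $F$ be a spanning forest of the graph on $Z$ with edges $\{x^-,x^+\}$, $x\in A$. Query every point of
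> $$D=\bigcup_{s\in Z}\partial(s)\ \cup\bigcup_{\{s,s'\}\in F}N(s)\,\triangle\,N(s').$$
> 4. Accept $x\in A$ if $|N(x^-)|+|(D\cap N(x))\setminus N(x^-)|\ge k$. Otherwise reject it.

With a common bandwidth, the algorithm needs only the balls of radius $\varepsilon$ and $2\varepsilon$ around each queried point.

### 3.3 Time Complexity

Let $m$ be the number of queries, counted with repetition. Each stage compares every point with the points queried in that stage, and $D$ can be formed in time $O(n|Z|)$. After sorting the bandwidths, the runtime is therefore $O(nm)$, as for DBSCAN++.

## 4 Theoretical Analysis

### 4.1 Tight points and sampling

**Lemma 1.** Let $s\preceq x$.

1. If $N(s)\cap N(x)\neq\emptyset$, then $s\in M(x)$.
2. If $s$ and $x$ are adjacent, then $N(s)\subseteq M(x)$.
3. If they are adjacent and $b$-tight, then $|M(x)\setminus N(s)|\le2b$ and $|N(s)\triangle N(x)|\le4b$.

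*Proof.* Parts 1 and 2 follow from the triangle inequality and $\varepsilon_s\le\varepsilon_x$. In part 3, both $N(s)$ and $N(x)$ are subsets of $M(x)$ that omit at most $2b$ of its points. ∎

**Lemma 2 (Packing).** Let $1\le b\le k/2$, and let $A$ consist of $b$-tight points. Suppose each $x\in A$ is adjacent to at most $j$ points $s\preceq x$ of $A$. Then $M(x)$ contains at most $j+2b$ points $s\preceq x$ of $A$ for each $x\in A$, and
$$|A|\le 2n(j+2b)/k.$$
In particular, each net of a set of $b$-tight points has size at most $6nb/k$.

*Proof.* A point $s\preceq x$ in $M(x)$ is adjacent to $x$ or lies in $\partial(x)$. This proves the first claim.

Fix $y\in X$ and consider the points of $A$ whose sets $N(\cdot)$ contain $y$. By Lemma 1(1), they all lie in $M(x)$, where $x$ is the largest of them. So there are at most $j+2b$ of them. Summing over $y$ gives $|A|k/2\le\sum_{x\in A}|N(x)|\le n(j+2b)$. For a net, take $j=1$. ∎

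**Lemma 3 (Two references).** Let $A$ consist of $b$-tight points. For $x\in A$ put $D(x)=M(x^+)\setminus N(x^-)$. Then $N(x)\setminus N(x^-)\subseteq D(x)$ and $|D(x)|\le4b$. It is valid to accept $x$ if $|N(x^-)\cup N(x)|\ge k$ and to reject it otherwise.

*Proof.* Lemma 1(2) gives $N(x)\subseteq M(x^+)$, which proves the inclusion. By Lemma 1(3),
$$|D(x)|\le|M(x^+)\setminus N(x)|+|M(x)\setminus N(x^-)|\le4b.$$
Finally, $N(x)\subseteq N(x^-)\cup N(x)\subseteq M(x)$. ∎

**Lemma 4 (Counting).** Let $T$ be a subset of a known set $U$, let $a>0$, and let $L\ge1$.

1. Let $u\ge a$, and let $S$ be a sample of $U$ at rate $p=\min(1,3Lu/a^2)$. With probability at least $1-2e^{-L}$, the value $\min(|S\cap T|/p,u)$ is within $a$ of $\min(|T|,u)$.
2. Without a bound on $|T|$, one can estimate $|T|$ within $a$ with probability at least $1-3e^{-L}$, using $O(|U|L(|T|+a)/a^2)$ membership tests in expectation.

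*Proof.* For part 1, assume $p<1$. If $|T|\le u$, Bernstein's inequality bounds the failure probability by $2\exp(-pa^2/(2u+2a/3))$. If $|T|>u$, failure requires $|S\cap T|<(1-a/u)p|T|$. By Chernoff's bound, this has probability at most $\exp(-pa^2/(2u))$.

For part 2, draw a sample $S'$ at rate $p'=\min(1,8L/a)$ and put $u=a+2|S'\cap T|/p'$. Then $\mathbb E u=a+2|T|$, and Chernoff's bound gives $u\ge|T|$ except with probability $e^{-L}$. Now apply part 1. ∎

### 4.2 Density queries

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 decides every point validly and makes $O(nk^{-1/3}\log(n/\delta))$ density queries.

*Proof.* In Step 1, apply Lemma 4(1) with $u=2k$ and $a=h^2/2$. The undecided points are then $h^2$-tight, and $h^2\le k/2$.

Suppose a round of Step 2 starts with $b$-tight points. By Lemma 1, $N(x^-)\subseteq M(x)$, and both estimated sets have size at most $2b$. Lemma 4(1) with $u=2b$ and $a=b/8$ shows that $\mu$ and $\nu$ are accurate to $b/4$. So the decisions are valid, and the next round starts with $(b/2)$-tight points. There are $O(n\log k)$ estimates in all, so a union bound covers them.

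Over $h<b\le h^2$, the nets cost $\sum_b6nb/k\le12n/h$ queries by Lemma 2. The samples cost $O(nL/h+\sum_b nL/b)=O(nL/h)$ in expectation. By Chernoff's bound, the same holds except with probability $e^{-L}$.

In Step 3 we have $1\le b\le h$ and $|Z|\le12nb/k$. Each edge $\{x^-,x^+\}$ satisfies $|N(x^-)\triangle N(x^+)|\le8b$, by two applications of Lemma 1(3). The forest has at most $|Z|$ edges, so
$$|D|\le10b|Z|\le120nb^2/k\le120n/h.$$

We claim that $D(x)\subseteq D$ for all $x\in A$. A point $y\in D(x)$ lies in $\partial(x^+)$ or in $N(x^+)\setminus N(x^-)$. In the second case, membership of $y$ in $N(\cdot)$ changes across some edge of the path in $F$ from $x^+$ to $x^-$. In both cases $y\in D$.

Hence Step 4 computes $|N(x^-)\cup N(x)|$ exactly, and its decision is valid by Lemma 3. ∎

### 4.3 Distance evaluations

Algorithm 1 evaluates $\tilde O(n^2/k^{1/3})$ distances. To improve on this, we first treat points whose neighborhoods lie in one small set.

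**Lemma 5 (Local problem).** Suppose we are given $G\subseteq P\subseteq X$ with $|P|\le2k$ and $N(x)\subseteq P$ for all $x\in G$. There is a procedure that decides all of $G$ validly, except with probability $O(e^{-L}k\log k)$. Its expected number of evaluations, up to its first sampling failure, is $O(Lk^{3/2})$.

*Proof.* Work in the metric space $P$. For $x\in G$ this preserves $N(x)$ and can only shrink $M(x)$, so decisions valid in $P$ are valid in $X$.

Apply Rule($k$) to $G$, at expected cost $O(L)$ per point by Lemma 4(1). Set $b=k/2$. While $b>\sqrt k$, process the set $A$ of undecided, $b$-tight points as follows. Sample $Z\subseteq A$ at rate $L/b$, and evaluate all distances between $Z$ and $P$. The expected cost is $O(Lk^2/b)$. Each $x$ adjacent to at least $b$ points of $A$ is adjacent to a point of $Z$, except with probability $e^{-L}$.

- Suppose $x\in A$ is adjacent to some $s\in Z$. The sets $N(x)\setminus N(s)$, $N(s)\setminus N(x)$ and $\partial(x)$ have size at most $4b$. Estimate each within $b/12$, at cost $O(Lk/b)$. Since $|N(s)|$ is known, this gives $|N(x)|$ and $|M(x)|$ within $b/4$.
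- By Lemma 2 with $j=b$, at most $12b$ other points of $A$ remain. For each, estimate both sizes directly within $b/4$, at cost $O(Lk^2/b^2)$.

Apply Rule($b$) and halve $b$. A round costs $O(Lk^2/b)$, so all rounds together cost $O(Lk^{3/2})$.

Once $b\le\sqrt k$, build both nets of $A$ and evaluate their distances to all of $P$. The nets have $O(b)$ points, so this costs $O(kb)$. Then decide each $x$ by Lemma 3, using the at most $4b$ distances from $x$ to $D(x)$. This costs another $O(kb)$. ∎

**Theorem 2.** With probability at least $0.9$, all points can be decided validly using
$$O\big((n^2/k^{2/3}+n\sqrt k)\log^2n\big)$$
distance evaluations.

*Proof.* Let $L$ be a large constant times $\log n$. The procedure relies on polynomially many sampling events, so all of them succeed with probability at least $0.95$. We bound the expected cost up to the first failure. Stopping at 20 times that bound then proves the theorem, by Markov's inequality.

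First apply Rule($k$) to all points, at cost $O(Ln^2/k)$. Set $b=k/2$. We maintain the invariant
$$\text{all points of }A\text{ are }b\text{-tight},\qquad |A|\le20nb/k,$$
which holds initially. While $b>h$, perform the following three steps and halve $b$.

*Step 1: remove dense neighborhoods.* Visit each $s\in A$ once. If $s$ is still undecided, consider
$$G(s)=\{x\in A\cap N(s):x\preceq s\}$$
for the current $A$. Estimate $\min(|G(s)|,3b)$ within $b$ by sampling $A$ at rate $9L/b$. These estimates cost $O(L|A|^2/b)=O(Ln^2/k)$ in total.

If the estimate is at least $2b$, then $|G(s)|\ge b$. In that case evaluate all distances from $s$, and decide $G(s)$ by Lemma 5 with $P=M(s)$. Its hypotheses hold by tightness and Lemma 1(2). This happens at most $20n/k$ times, for a total cost of $O(n^2/k+Ln\sqrt k)$.

If the estimate is below $2b$, then $|G(s)|<3b$, and this stays true as $A$ shrinks. After the step, Lemma 2 with $j=3b$ therefore gives
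$$|A|\le10nb/k,\qquad |\{x\in A\cap M(s):x\preceq s\}|\le5b\quad\text{for all }s\in A.\tag{1}$$

*Step 2: locate neighbors.* Sample $Z\subseteq A$ at rate $h/b$ and evaluate all distances from $Z$. By (1), the expected cost is at most $10n^2/h^2$. For $y\in X$, let $\sigma(y)$ be the largest $s\in Z$ with $y\in N(s)$, if there is one. For $x\in A$ define
$$W(x)=\{y:\sigma(y)\text{ exists},\ x\preceq\sigma(y),\ x\in M(\sigma(y))\}.$$
These sets are known without further evaluations. We claim that
$$\sum_{x\in A}|W(x)|\le5nb,\qquad \mathbb E\sum_{x\in A}|N(x)\setminus W(x)|\le nb/h.\tag{2}$$

The first bound follows from (1). For the second, fix $y$ and list the points $x\in A$ with $y\in N(x)$ in decreasing order. The first member of $Z$ in this list is $\sigma(y)$. By Lemma 1(1), $y\in W(x)$ for $\sigma(y)$ and for every later $x$. The expected number of points before the first member of $Z$, counting the whole list if there is none, is at most $b/h$. Summing over $y$ proves (2).

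*Step 3: count.* For each $x\in A$, estimate the sizes of three sets within $b/12$.

- For $N(x)\cap W(x)$, use Lemma 4(1) with $U=W(x)$ and $u=2k$. By (2), the total expected cost is $O(nb\min(1,Lk/b^2))=O(n\sqrt{Lk})$.
- For $N(x)\setminus W(x)$, use Lemma 4(2) with $U=X$. By (1), (2) and $b>h$, the total expected cost is
$$O\Big(\frac{nL}{b^2}\Big(\frac{nb}{h}+|A|b\Big)\Big)=O\Big(\frac{Ln^2}{bh}+\frac{Ln^2}{k}\Big)=O\Big(\frac{Ln^2}{h^2}\Big).$$
- For $\partial(x)$, use Lemma 4(1) with $U=X$ and $u=2b$. The total expected cost is $O(|A|nL/b)=O(Ln^2/k)$.

Adding these estimates gives $|N(x)|$ and $|M(x)|$ within $b/4$. Apply Rule($b$). Together with (1), this establishes the invariant for $b/2$.

There are $O(\log k)$ rounds, each of expected cost $O(L(n^2/h^2+n\sqrt k))$. Once $b\le h$, at most $20n/h^2$ points remain. We decide them by evaluating all their distances. ∎

A pointwise majority over $O(\log(1/\delta))$ runs raises the success probability to $1-\delta$.

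### 4.4 Lower bounds below the factor 3

An algorithm is *correct* if, on every input, it returns a $c$-approximate core set with probability at least $2/3$. We take $\varepsilon=1$.

**Theorem 3.** Let $1\le c<3$ and $2\le k\le n/3$. In the worst case, a correct algorithm needs $\Omega(n/k^{1/3})$ density queries, or $\Omega(n^2/k^{2/3}+n\sqrt k)$ distance evaluations, depending on its access model. The constants are absolute.

*Proof.* For bounded $k$ this follows from Proposition 1(2) below. So let $k$ be large, and put $g=\lfloor n/(3k)\rfloor=\Theta(n/k)$.

*The metrics.* Take disjoint groups $A_1,\dots,A_g$ of $b$ *candidates* each, and let $Y$ be the remaining points. Choose a bipartite graph between the candidates and $Y$ in which the neighbors of each $y\in Y$ lie in a single group. The distance between distinct points is

- 1 if they form an edge;
- 2 if both lie in $Y$ or both lie in the same group;
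- 3 otherwise.

Two points with a common graph neighbor are at distance 2, so this is a metric. A candidate $x$ has $|B(x,1)|=\deg x+1$ and $|B(x,c)|\le\deg x+b$. It must be accepted if $\deg x\ge k$ and rejected if $\deg x<k-b$.

*The tests.* We will give a distribution $P_0$ on graphs, and an alternative $P_x$ for each candidate $x$. The degree of $x$ will have mean $k-2b$ under $P_0$, mean $k+b$ under $P_x$, and variance at most $b^2/100$ under both. By Chebyshev's inequality, a correct algorithm accepts $x$ with probability at most $1/3+0.01$ under $P_0$ and at least $2/3-0.01$ under $P_x$.

For any procedure, let $K_x$ be the Kullback–Leibler divergence of its transcript under $P_0$ from its transcript under $P_x$. The transcript includes its random bits. If its two acceptance probabilities differ by at least $0.2$, Pinsker's inequality gives
$$K_x\ge0.08.\tag{3}$$
We bound $K_x$ from above by the chain rule, using the bound $(\alpha-\alpha')^2/(\alpha'(1-\alpha'))$ for the divergence of Bernoulli($\alpha$) from Bernoulli($\alpha'$).

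*Dense instances.* Let $10\sqrt k\le b\le k/4$, and choose disjoint sets $Y_1,\dots,Y_g\subseteq Y$ of size $2k$. Under $P_0$, each pair in $A_i\times Y_i$ is an edge independently with probability $(k-2b)/(2k)$, and there are no other edges. Under $P_x$, those pairs that contain $x$ have probability $(k+b)/(2k)$ instead. The means are as required, and the variances are at most $k/2$. For $x\in A_i$, let $R_x$ be the expected number of pairs in $\{x\}\times Y_i$ revealed under $P_0$. Then
$$K_x\le10R_x\,b^2/k^2.\tag{4}$$

For an algorithm with $m$ density queries, take $b=\lceil k^{2/3}\rceil$. If $m>gb/30$, we are done. Otherwise, by Markov's inequality over the candidates, some $x\in A_i$ has both of the following properties under $P_0$:

- it is queried with probability at most $3m/(gb)\le0.1$;
- the expected number of queries in $Y_i$ is at most $3m/g$.

Modify the algorithm to stop and accept $x$ when it is about to query $x$. Its acceptance probabilities still differ by at least $0.2$. It now reveals pairs in $\{x\}\times Y_i$ only through queries in $Y_i$, one pair per query, so $R_x\le3m/g$. By (3) and (4),
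$$m=\Omega(gk^2/b^2)=\Omega(n/k^{1/3}).$$

For an algorithm with $Q$ distance evaluations, take $b=\lceil10\sqrt k\rceil$. Some candidate has $R_x\le Q/(gb)$. By (3) and (4),
$$Q=\Omega(gk^2/b)=\Omega(n\sqrt k).$$

*Sparse instances.* Let $b=\lceil5k^{1/3}\rceil$ and $u=\lfloor k/(2b)\rfloor$. Join each $A_i$ completely to its own fixed set of $k-2b-u$ points of $Y$. Designate $gk$ further points of $Y$ as *leaves*, and put
$$\pi=\frac{u}{gk}\le\frac1{2gb},\qquad\Delta=\frac{3b}{gk}.$$
For large $k$ we have $\Delta\le\pi\le1/8$.

Independently of the others, each leaf attaches to at most one candidate. Under $P_0$ it chooses each candidate with probability $\pi$. Under $P_x$ the probability of choosing $x$ rises to $\pi+\Delta$, at the expense of staying unattached. The means are as required, and the variances are at most $u+3b\le k/b\le b^2/100$.

The only evaluations whose answers are not already determined are between a leaf $y$ whose neighbor has not been found and a candidate $x'$ outside the set $T$ already excluded for $y$. Given the transcript, the leaves remain independent. Put $w=1-\pi|T|\ge1/2$. Under $P_0$ the answer is an edge with probability $\alpha=\pi/w$. Under $P_x$ this probability is
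$$\alpha'=\begin{cases}(\pi+\Delta)/w&\text{if }x'=x,\\ \pi/(w-\Delta)&\text{if }x\in T,\\ \alpha&\text{otherwise.}\end{cases}$$

In all cases $\pi\le\alpha'\le1/2$. In the first case $|\alpha-\alpha'|\le2\Delta$, so the divergence is at most $8\Delta^2/\pi$. In the second, $|\alpha-\alpha'|\le8\pi\Delta$, so it is at most $128\pi\Delta^2\le32\Delta^2/(\pi gb)$.

Choose $x$ that is compared with at most $Q/(gb)$ leaves in expectation under $P_0$. Then
$$K_x\le\frac{40Q\Delta^2}{\pi gb}=\frac{360\,Qb}{g^2ku}.$$
By (3), $Q=\Omega(g^2ku/b)=\Omega(n^2/k^{2/3})$. ∎

**Remark 1.** Adaptivity is essential for $c<3$. Use the metric above with one candidate, of degree $k-2$ or $k-1$, and label the points at random. The candidate must be rejected in the first case and accepted in the second, and the two metrics differ in one distance. A set of $m$ queries chosen in advance sees that distance with probability at most $2m/n$. So uniform sampling alone needs $m\ge n/6$, however its answers are processed.

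### 4.5 The outer regimes

We include these standard arguments to complete the table.

**Proposition 1.** Let $k\ge2$, and in parts 1 and 2 let $k\le n/3$.

1. For $c<2$, a correct algorithm needs $\Omega(n^2)$ evaluations, and hence $\Omega(n)$ density queries.
2. For every $c$, it needs $\Omega(n^2/k)$ evaluations, and hence $\Omega(n/k)$ density queries.
3. With probability at least $1-\delta$, $O((n/k)\log(n/\delta))$ density queries give values $\hat r(x)\in[r(x),3r(x)]$ for all $x$. Then $\{x:\hat r(x)\le3\varepsilon\}$ is a 3-approximate core set.

*Proof.* For part 1, put $k-2$ points at distance 1 from every other point, and make all remaining distances 2. None of the other points may be accepted. Shortening one distance between two of them to 1 makes both core-points.

For part 2, form $\lfloor n/(2k-2)\rfloor$ clumps of $k-1$ points with internal distances 1. Leave the other points as singletons, and make all remaining distances $c+1$. No point may be accepted. Moving one singleton into one clump creates core-points.

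There are $\Omega(n^2)$ modifications in the first case and $\Omega(n^2/k)$ in the second, and each distance is changed by at most one of them. On the unmodified input, a correct algorithm must test each modification with probability at least $1/3$. Summing gives the evaluation bounds. A density query can be simulated by $n$ evaluations.

For part 3, query a sample $S$ at rate $L/k$. With probability at least $1-ne^{-L}$, it meets every ball $B(x,r(x))$. Put $\hat r(x)=\min_{s\in S}(d(x,s)+r(s))$. Both bounds follow because $r$ is 1-Lipschitz. ∎

### 4.6 Recovering the connected components

A *cluster at bandwidth $\varepsilon$* is a connected component of the graph on $\mathrm{Core}(\varepsilon)$ that joins points within distance $\varepsilon$. Once the core set is known, these clusters cost little more.

**Corollary 1.** Let $C$ be a $c$-approximate core set with $c\ge2$. With probability at least $1-\delta$, a further $O((n/k)\log(n/\delta))$ density queries give a partition of $C$ with two properties. Every cluster at bandwidth $\varepsilon$ lies in one part, and every part lies in one cluster at bandwidth $c\varepsilon$.

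*Proof.* Take $S$ as in Proposition 1(3). Join each $s\in S\cap\mathrm{Core}(2\varepsilon)$ to all points of $C\cap B(s,2\varepsilon)$, and partition $C$ by connected components. All vertices lie in $\mathrm{Core}(c\varepsilon)$ and all edges have length at most $c\varepsilon$, which gives the second property.

For the first, let $x,x'\in\mathrm{Core}(\varepsilon)$ with $d(x,x')\le\varepsilon$. There is a point $s\in S\cap B(x,\varepsilon)$. It lies in $\mathrm{Core}(2\varepsilon)$ and is joined to both $x$ and $x'$. ∎

### 4.7 Outlier detection and core distances

The non-core-points are the distance-based outliers of Knorr and Ng (1998), so the table applies to that problem too. The value $r(x)$ is the outlier score of Ramaswamy et al. (2000), the core distance of HDBSCAN (Campello et al., 2013), and the fair radius approximated by Ebbens et al. (2024).

**Corollary 2.** Fix $0<\eta<1$. With high probability, all core distances can be approximated within a factor $2+\eta$ using $\tilde O(n/k^{1/3})$ density queries, or using $\tilde O(n^2/k^{2/3}+n\sqrt k)$ distance evaluations. For $k\le n/3$, both bounds are optimal up to logarithmic factors.

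*Proof.* Maintain numbers with $\ell_x\le r(x)\le2u_x$, starting from $\ell_x=\hat r(x)/3$ and $u_x=\hat r(x)/2$. Apply Theorem 1 or 2 with $\varepsilon_x=\sqrt{\ell_xu_x}$. Set $u_x=\varepsilon_x$ if $x$ is accepted, and $\ell_x=\varepsilon_x$ otherwise. This preserves the inequalities and halves $\log(u_x/\ell_x)$. After $O(\log(2/\eta))$ rounds, $r(x)\le2u_x\le(2+\eta)r(x)$.

Thresholding these values at $(2+\eta)\varepsilon$ gives a $(2+\eta)$-approximate core set, so Theorem 3 gives optimality. ∎

**Remark 2.** In a connected undirected graph with positive edge weights, a density query is one run of Dijkstra's algorithm. Corollary 2 then takes time $\tilde O(|E|n/k^{1/3})$. For example, the median distance from every vertex can be approximated within $2+\eta$ in time $\tilde O(|E|n^{2/3})$. Using the exact algorithm of Har-Peled (2016) when $k\le n^{3/4}$ gives time $\tilde O(|E|n^{3/4})$ for every $k$.

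## 5 Conclusion

For $2\le k\le n/3$ and every approximation factor, we determined the cost of finding all core-points of DBSCAN in a metric space, up to logarithmic factors. The cost changes only at the factors 2 and 3. Between them, the optimal number of density queries is about $n/k^{1/3}$, and it is attained by combining uniform samples with greedy nets.

The results are asymptotic, and we report no experiments. They give no saving for constant $k$. The lower bounds concern core labels in general metrics at an exact threshold: if $k$ may also be changed by a constant factor, Lemma 4 shows that $\tilde O(n/k)$ uniform queries suffice. We leave open whether the cube-root law holds for Euclidean data of unbounded dimension.
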